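# A Short Proof of the Regret Bound for SpectralLeader

Claude

*Autonomous unpublished manuscript*

## Abstract

SpectralLeader learns a single topic model online by decomposing the whitened moment tensor of the documents seen so far. Yu *et al.* bound its expected regret by $O(\sqrt n)$. Their proof uses a concentration event over all time steps, three cases, and the perturbation theorem for the robust tensor power method. We prove the bound under the same assumptions from two short lemmas, and we import only the Efron–Stein inequality. One stability estimate controls both the drift and the variance of the moment tensor. One scalar recursion controls the power method on every input, so no burn-in period is needed. Our bound does not involve the smallest eigenvalue, and it accounts for the random restarts and the finite number of power iterations.

## 1 Introduction

Spectral methods fit latent variable models by decomposing tensors of empirical moments [Anandkumar *et al.*, 2014]. SpectralLeader [Yu *et al.*, 2017] applies this idea to a stream of documents whose topics arrive in an arbitrary order. Its main guarantee, Theorem 2 of that paper, is an $O(\sqrt n)$ bound on the expected regret in $n$ steps.

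The original proof is built around Theorem 5.1 of Anandkumar *et al.* [2014], which applies only when the noise is small relative to every eigenvalue. The proof therefore bounds the noise at all times simultaneously. It then treats separately the failure of that bound, the early steps, and the late steps. Most of the work lies in the cited theorem, whose proof fills a long appendix.

The regret, however, depends only on the reconstructed tensor, so not every component has to be recovered. Moreover, deflation never increases the Frobenius norm of the residual. We can therefore follow the power method while some remaining component is far above the noise, which is the easy regime, and ignore what it does afterwards.

We make two simplifications. First, the observation above gives a short, direct proof that the residual is at most a constant times the noise, however large the noise is (Lemma 2). Second, since this bound has no threshold, we need only the variance of the moment tensor. The variance follows from the estimate that already bounds the drift (Lemma 1). The regret bound is then a single sum.

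## 2 Related Work

We discuss (i) the analysis of SpectralLeader and (ii) the analysis of the tensor power method.

The problem, the algorithm and the assumptions are those of Yu *et al.* [2017]. Our drift estimate is a pathwise form of their Lemma 1, and our inequality (3) is the calculation in their third case. Their concentration step has two difficulties. A union bound over $n$ steps requires a confidence radius that grows like $\sqrt{\log n}$, and the summands are dependent through the whitening matrix. Neither difficulty arises below. The revised paper [Yu *et al.*, 2018] changes the loss and argues only for $o(n)$ regret in the noisy case. We know of no other proof of the $O(\sqrt n)$ bound. The form of the loss comes from Kar *et al.* [2014], and deriving moment bounds from leave-one-out stability is standard [Bousquet and Elisseeff, 2002].

Anandkumar *et al.* [2014] analyze the power method through separate lemmas on initialization, on several phases of the iteration, and on deflation errors in arbitrary directions. Wang and Anandkumar [2016] relax their noise condition, and Mu *et al.* [2015] treat exact rank-one approximations. We take three ideas from this literature: an update roughly squares the ratios of coordinates, a vector with a large objective value is close to a component, and a deflation error has only a second-order effect on the other components. Auddy and Yuan [2025] measure the noise by its contractions with the true components, as we do. These works recover all components and require the noise to be small. Our Lemma 2 bounds only the residual, and has no such requirement.

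## 3 Spectral Method for Topic Model

There are $K$ topics, each a distribution over $d$ words. Document $X_z$ consists of three words drawn independently from its topic, with one-hot encodings $\mathbf x_z^{(1)},\mathbf x_z^{(2)},\mathbf x_z^{(3)}\in\mathbb R^d$. From $t$ documents, the spectral method computes a whitening matrix $W_t\in\mathbb R^{d\times K}$ as a fixed function of $\frac1t\sum_{z\le t}\mathbf x_z^{(1)}\otimes\mathbf x_z^{(2)}$. It then forms

$$T_t=\frac1t\sum_{z=1}^tY_{t,z},\qquad Y_{t,z}=W_t^\top\mathbf x_z^{(1)}\otimes W_t^\top\mathbf x_z^{(2)}\otimes W_t^\top\mathbf x_z^{(3)}.$$

Note that $T_t$ does not depend on the order of the $t$ documents.

For $S\in\mathbb R^{K\times K\times K}$, we write $S(x,y,w)=\sum_{i,j,k}S_{ijk}x_iy_jw_k$, and $S(\cdot,y,w)$ for the vector with entries $S(e_i,y,w)$. The spectral norm $\|S\|$ is the maximum of $S(x,y,w)$ over unit vectors. It is at most the Frobenius norm $\|S\|_F$. A tensor is *orthogonally decomposable* if it equals $\sum_{i=1}^K\lambda_iv_i^{\otimes3}$ with orthonormal $v_i$. Changing the signs of the $v_i$, we take $\lambda_i\ge0$. Its spectral norm is then $\max_i\lambda_i$.

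The tensor $T_t$ is decomposed by the following method of Anandkumar *et al.* [2014].

> **Algorithm 1: Robust tensor power method.**
>
> *Data:* a tensor $B$ and positive integers $L$ and $N$.
>
> Set $S=B$ and perform $K$ rounds of the following steps.
>
> 1. Draw $L$ independent uniform unit vectors. Apply to each of them $N$ updates $u\leftarrow S(\cdot,u,u)/\|S(\cdot,u,u)\|$, leaving $u$ unchanged if the denominator is zero.
> 2. Select the resulting vector with the largest value $S(u,u,u)$, and update it $N$ more times.
> 3. Output $u$ and $\mu=S(u,u,u)$, and deflate: $S\leftarrow S-\mu u^{\otimes3}$.

We denote the list of output pairs by $f(B)$. For a list $\theta=(\mu_i,u_i)_{i=1}^K$, let $T(\theta)=\sum_i\mu_iu_i^{\otimes3}$. The final value of $S$ is the *residual* $B-T(f(B))$. Step 3 is an orthogonal projection, so every round satisfies

$$\|S-\mu u^{\otimes3}\|_F^2=\|S\|_F^2-\mu^2\le\|S\|_F^2.\tag{1}$$

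## 4 Online Learning for Topic Models

The sequence of topics is arbitrary and fixed, and the documents are independent given this sequence. Let $\bar T_t=\mathbb E[T_t]$ and $T_0=\bar T_0=0$. At time $t$, the agent plays $\hat\theta_{t-1}$ and is charged according to

$$\ell_t(\theta)=t\|\bar T_t-T(\theta)\|^2-(t-1)\|\bar T_{t-1}-T(\theta)\|^2.$$

Its regret against the best solution in hindsight $\theta_n$ is

$$R(n)=\sum_{t=1}^n\ell_t(\hat\theta_{t-1})-\sum_{t=1}^n\ell_t(\theta_n).\tag{2}$$

The second sum telescopes to $n\|\bar T_n-T(\theta_n)\|^2\ge0$. We use nothing else about $\theta_n$.

## 5 Algorithm SpectralLeader

SpectralLeader sets $\hat\theta_t=f(T_t)$. We start from $T(\hat\theta_0)=0$; another fixed initial guess changes the regret by a constant. As in the original theorem, all past documents are kept.

Yu *et al.* leave the parameters of the power method unspecified. When decomposing $T_t$, we allow any $L$ and $N$ such that

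$$L\ge8K^4\log(3Kt),\qquad 2^N\ge2\log(3t).$$

Thus $O(K^4\log(3Kt))$ restarts and $O(\log\log t)$ updates suffice. These choices give $Ke^{-L/(8K^4)}\le1/t$ and $(3/4)^{2^N}\le1/\sqrt t$.

## 6 Analysis

We work under the hypotheses of Yu *et al.* [2017, Section 6]. Each $\bar T_t$ is orthogonally decomposable, and there are constants $r_1,r_2$ such that the following bounds hold whichever topics and words arrive.

**Assumption 1.** *For $z\le t$, the entries of $Y_{t,z}$ are at most $r_1$ in absolute value.*

**Assumption 2.** *For $z<t$, the entries of $Y_{t,z}-Y_{t-1,z}$ are at most $r_2/t$ in absolute value.*

We use the constants

$$c=K^{3/2}(2r_1+r_2),\qquad\kappa=2\cdot10^6K^{9/2},\qquad b=2\kappa c.$$

Let $\beta_t=\|\bar T_t-T(\hat\theta_t)\|$, so that $\beta_0=0$. Lemma 1 in Section 6.3 shows that $\|\bar T_t-\bar T_{t-1}\|\le c/t$. By (2) and the triangle inequality,

$$R(n)\le\sum_{t=1}^n\Big[t\Big(\beta_{t-1}+\frac ct\Big)^2-(t-1)\beta_{t-1}^2\Big]=\sum_{t=1}^n\Big[\beta_{t-1}^2+2c\beta_{t-1}+\frac{c^2}t\Big].\tag{3}$$

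### 6.1 Noise-Free Case

**Theorem 1.** *If $\hat\theta_t$ is an exact decomposition of $\bar T_t$ for every $t$, then $R(n)\le c^2(1+\log n)$.*

*Proof.* Put $\beta_t=0$ in (3). ■

### 6.2 Noisy Case

**Theorem 2.** *For every sequence of topics and every $n\ge1$, SpectralLeader satisfies*

$$\mathbb E[R(n)]\le4bc\sqrt n+(b^2+c^2)(1+\log n),$$

*where the expectation is over the documents and the random restarts.*

*Proof.* Fix $t\ge1$ and condition on the documents. Apply Lemma 2 with $A=\bar T_t$, $B=T_t$ and

$$\epsilon=\max\{\|T_t-\bar T_t\|_F,\ c/\sqrt t\}.$$

This choice is allowed because $\|\bar T_t\|\le c$. The residual has Frobenius norm at most $\kappa\epsilon$ with probability at least $1-1/t$. By (1), its norm is always at most $\|T_t\|_F\le c$. Lemma 1 gives $\mathbb E[\epsilon^2]\le2c^2/t$, and so

$$\mathbb E\|T_t-T(\hat\theta_t)\|_F^2\le(2\kappa^2+1)c^2/t.$$

By Lemma 1 and the triangle inequality in $L^2$,

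$$\mathbb E[\beta_t]\le\sqrt{\mathbb E[\beta_t^2]}\le\big(1+\sqrt{2\kappa^2+1}\big)\frac c{\sqrt t}\le\frac b{\sqrt t}.\tag{4}$$

Now take expectations in (3), and use $\sum_{t\le n}t^{-1/2}\le2\sqrt n$ and $\sum_{t\le n}t^{-1}\le1+\log n$. ■

Theorem 2 of Yu *et al.* asserts that, for some $c_1,\dots,c_5\ge0$ independent of $n$,

$$\mathbb E[R(n)]\le2c_4K^3+c_5\Big(\frac{c_1^2K^2}{c_3^2\lambda_{\min}^2}-1\Big)+110c_1c_2\sqrt n+(c_2^2+3025c_1^2)\log n,$$

where $\lambda_{\min}$ is the smallest weight $\lambda_i$ in the decompositions of $\bar T_1,\dots,\bar T_n$. Our bound implies this with $c_1=b$, $c_2=c$, $c_3=1$, $c_4=b^2+c^2$ and $c_5=0$.

### 6.3 Technical Lemmas

We use the Efron–Stein inequality in the following form [Efron and Stein, 1981; Boucheron *et al.*, 2013, Theorem 3.1]. Let $Z$ be a square-integrable function of independent variables $X_1,\dots,X_t$. For each $z$, let $Z_z$ be a square-integrable function of the variables other than $X_z$. Then $\operatorname{Var}Z\le\sum_z\mathbb E[(Z-Z_z)^2]$.

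**Lemma 1.** *For every $t\ge1$,*

$$\|T_t\|_F\le c,\qquad\|\bar T_t-\bar T_{t-1}\|_F\le c/t,\qquad\mathbb E\|T_t-\bar T_t\|_F^2\le c^2/t.$$

*Proof.* The first bound follows from Assumption 1. Next, the entries of

$$t(T_t-T_{t-1})=Y_{t,t}-T_{t-1}+\sum_{z<t}(Y_{t,z}-Y_{t-1,z})$$

are at most $2r_1+r_2$ in absolute value. Hence $\|T_t-T_{t-1}\|_F\le c/t$ for every stream, and taking expectations gives the second bound.

Let $T_t^{(z)}$ be the tensor built from the $t-1$ documents other than $X_z$, with their own whitening matrix. Moving $X_z$ to the end of the stream does not change $T_t$, so the estimate just proved gives $\|T_t-T_t^{(z)}\|_F\le c/t$. Applying the Efron–Stein inequality to each entry and summing,

$$\mathbb E\|T_t-\bar T_t\|_F^2\le\sum_{z=1}^t\mathbb E\|T_t-T_t^{(z)}\|_F^2\le c^2/t.\qquad■$$

**Lemma 2.** *Let $A=\sum_i\lambda_iv_i^{\otimes3}$ be orthogonally decomposable, and let $B$ be any tensor, not necessarily symmetric. Let $\epsilon\ge\max\{\|B-A\|_F,\ (3/4)^{2^N}\|A\|\}$. Then, with probability at least $1-Ke^{-L/(8K^4)}$,*

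$$\|B-T(f(B))\|_F\le\kappa\epsilon.$$

*Proof.* Use coordinates in which $v_i=e_i$, and put $\delta=20\sqrt K\epsilon$. We maintain the following invariant. After $m$ rounds, there is a set $J$ of $K-m$ indices such that

$$S=\sum_{j\in J}\lambda_je_j^{\otimes3}+F,\qquad\|F\|_F\le\epsilon+7m\delta,\qquad\|F(\cdot,e_j,e_j)\|\le\Big(1+\frac mK\Big)\epsilon\quad(j\in J).\tag{5}$$

It holds for $m=0$ with $F=B-A$.

Let $\lambda=\max_{j\in J}\lambda_j$, with $\lambda=0$ if $J$ is empty. If $\lambda\le10^6K^4\epsilon$, then $\|S\|_F\le\sqrt K\lambda+141K^{3/2}\epsilon\le\kappa\epsilon$. By (1), we are then done, whatever the remaining rounds do. This happens at the latest when $m=K$. So it suffices to show that, when $\lambda>10^6K^4\epsilon$, the next round preserves (5) except with conditional probability $e^{-L/(8K^4)}$.

Rescale $A$, $B$ and $\epsilon$ so that $\lambda=1$. Then $(3/4)^{2^N}\le\epsilon\le10^{-6}K^{-4}$. Since $m<K$, we have $\|F\|\le7K\delta=140K^{3/2}\epsilon$, and therefore

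$$K\|F\|\le0.01,\qquad K\|F\|^2\le\epsilon/50.\tag{6}$$

For $i\in J$ with $\lambda_i\ge0.9$, call a unit vector *near* $e_i$ if it is a multiple of $y=e_i+x$, where $x_i=0$ and $\rho=\|x\|_\infty\le1/2$.

*Iteration.* The update of such a vector is a positive multiple of

$$S(\cdot,y,y)=\lambda_ie_i+\sum_{j\in J}\lambda_jx_j^2e_j+h,\qquad h=F(\cdot,y,y).$$

Expand $h$ around $e_i$, and use (5), (6) and $\|x\|\le\sqrt K\rho$:

$$\|h\|\le2\epsilon+2\sqrt K\|F\|\rho+K\|F\|\rho^2\le3\epsilon+0.03\rho^2\le0.01.$$

Here the middle term is at most $\epsilon+\rho^2/50$ by the AM–GM inequality. Thus the $i$th coordinate of $S(\cdot,y,y)$ is at least $0.89$, and the new value of $\rho$ satisfies

$$\rho'\le\frac{\rho^2+\|h\|}{0.89}\le1.2\rho^2+4\epsilon\le\max\{\tfrac32\rho^2,\ 20\epsilon\}.$$

So the vector stays near $e_i$, and after $N$ updates $\frac32\rho\le\max\{(3/4)^{2^N},30\epsilon\}=30\epsilon$. The resulting vector $u=y/\|y\|$ satisfies

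$$\|u-e_i\|\le\|x\|\le\delta,\qquad|S(u,u,u)-\lambda_i|\le3\|S\|\delta+2\epsilon\le4\delta.\tag{7}$$

The second bound compares $S(u,u,u)$ with $S(e_i,e_i,e_i)$ and uses $\|S\|\le1.01$.

*Initialization.* Fix $k\in J$ with $\lambda_k=1$. A random start is the direction of a standard Gaussian vector $g$. Write $g_k=(\xi_1+\dots+\xi_4)/2$, where the four $\xi$'s and the other $K-1$ coordinates of $g$ are independent standard Gaussians. With probability $1/\big(8\binom{K+3}4\big)\ge1/(8K^4)$, the $\xi$'s share a sign and are the four largest of these variables in absolute value. In that case $|g_k|\ge2|g_j|$ for all $j\ne k$. Hence, except with probability $e^{-L/(8K^4)}$, some start is near $e_k$. Assume that this is so.

*Selection.* By (7), that start reaches a value of at least $1-4\delta$. The vector $w$ selected in step 2 does at least as well, so

$$\sum_{j\in J}(\lambda_jw_j)\,w_j^2\ge1-4\delta-\|F\|\ge0.9.$$

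Since $\|w\|=1$, some $i\in J$ has $\lambda_iw_i\ge0.9$. Then $\lambda_i\ge0.9$ and $w_i\ge0.9$, and $|w_j|\le\sqrt{0.19}<w_i/2$ for $j\ne i$. So $w$ is near $e_i$, and the output $u$ satisfies (7) for this $i$.

*Deflation.* Remove $i$ from $J$, and add $\Delta=\lambda_ie_i^{\otimes3}-\mu u^{\otimes3}$ to $F$. By (7),

$$\|\Delta\|_F\le\|e_i^{\otimes3}-u^{\otimes3}\|_F+|\lambda_i-\mu|\le3\delta+4\delta=7\delta.$$

For $j\ne i$, we also have $\|\Delta(\cdot,e_j,e_j)\|=|\mu|u_j^2\le2\delta^2=800K\epsilon^2\le\epsilon/K$. Thus (5) holds for $m+1$. ■

### 6.4 Discussion

**The role of Lemma 2.** Lemma 2 replaces the theorem that the original proof imports. Yu *et al.* use that theorem in the form $\beta_t\le55\epsilon$ whenever $\|T_t-\bar T_t\|\le\epsilon\le\epsilon_0$, where $\epsilon_0=c_3\lambda_{\min}/K$. A reader who grants this, with $\lambda_{\min}$ bounded below, can skip Lemma 2. Indeed, (1) gives $\beta_t\le3c$, so $\beta_t\le\max\{55,3c/\epsilon_0\}\|T_t-\bar T_t\|$ always. Lemma 1 then gives (4) with a different $b$, and (3) finishes the proof.

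**Constants.** Our numerical constants and our number of restarts are larger than those in the recovery theorems of Section 2. When $\lambda_{\min}$ is bounded below, the leading term loses nothing in its dependence on $K$. By Markov's inequality, $\lambda_{\min}>10^6K^4\epsilon$ at time $t$ except with probability $O(1/t)$. The induction in Lemma 2 then runs to $m=K$, and gives $141K^{3/2}$ in place of $\kappa$. The exceptional events add $O(\log n)$ to the regret. The coefficient of $\sqrt n$ becomes $O(K^{9/2}(r_1+r_2)^2)$, which has the same power of $K$ as $c_1c_2$ in the original proof.

**Assumptions.** We inherit the hypotheses of Yu *et al.* and do not verify them for a particular whitening rule. The proof uses Assumptions 1 and 2 only through the mean-square bounds $\mathbb E\|T_t\|_F^2\le c^2$ and $\mathbb E\|T_t-T_t^{(z)}\|_F^2\le c^2/t^2$. It also covers deterministic matrices $W_t$, such as those computed from expected moments. In that case, use $T_t-Y_{t,z}/t$ in place of $T_t^{(z)}$ in the variance bound of Lemma 1.

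## 7 Conclusions

We proved the $O(\sqrt n)$ regret bound for SpectralLeader without a uniform concentration event, a burn-in period, or an external perturbation theorem. The proof rests on two facts. Removing one document moves the moment tensor by $O(1/t)$, and the power method needs to be followed only while a remaining component dominates the noise.
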